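# Random Leontief Markets and Bimatrix Games with Log-Concave Data Are Solvable in Sublinear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two linear complementarity problems (LCPs) whose matrices need not be sufficient: Ye's formulation of the Arrow–Debreu market with Leontief utilities, and the Nash equilibrium problem of a bimatrix game. The entries of the $n\times n$ data matrices are drawn independently from a fixed log-concave density, supported on the positive numbers in the market case. We give an algorithm that finds an exact solution with probability one. With unit-cost real arithmetic, its expected running time is $n^{1+o(1)}$ for markets and $O(n^{2-\varepsilon})$ for games, where $\varepsilon>0$ depends on the density. Both bounds are smaller than the size of the input. The result answers the question of Bárány, Vempala and Vetta whether normal and uniform random games can be solved in expected polynomial time.

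2020 Mathematics Subject Classification: **90C33, 91A05, 91B50, 60D05.**

## 1 Introduction

Given a positive matrix $A\in\mathbb R^{n\times n}$, the *market problem* asks for vectors with
$$A^T\mathbf u+\mathbf v=\mathbf e,\qquad \mathbf u\mathbf v=\mathbf 0,\qquad \mathbf u,\mathbf v\ge \mathbf 0,\qquad \mathbf u\ne\mathbf 0, \tag{1}$$
where $\mathbf e$ is the all-one vector and the product is componentwise. Ye [21] obtained this LCP from the exchange market with Leontief utilities. The *game problem* asks for a Nash equilibrium of an $n\times n$ bimatrix game $(A,B)$, and it is also an LCP [11].

The game problem is PPAD-complete [2], and markets encode games [4]. Neither problem has polynomial smoothed complexity unless PPAD has randomized polynomial algorithms [2, 9].

Csizmadia, Illés and Nagy [6] tested a criss-cross algorithm on random instances of both problems. Their algorithm, based on the EP theorem of Fukuda, Namiki and Tamura [8], may stop with a certificate of non-sufficiency instead of a solution. It solved no market with $n\ge100$, and its success rate on games also fell with the dimension. This leaves open whether such random instances are difficult.

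Bárány, Vempala and Vetta [1] proved that a game with normal or uniform payoffs has an equilibrium with supports of size two, with probability $1-O(1/\log n)$. It can then be found in time $O(n^3\log\log n)$. This failure probability is too large to give a bound on the expected time, and they asked for an expected polynomial algorithm. Collevecchio, Lugosi, Vetta and Zhang [5] recorded the question as open in 2025, and gave such an algorithm for Bernoulli payoffs in most ranges of the parameter.

This paper treats independent entries with an arbitrary fixed log-concave density. The uniform, normal, exponential and logistic densities are examples. We prove the following.

- The market problem can be solved in expected time $n^{1+o(1)}$. Writing down $\mathbf v$ already takes $n$ steps.
- The game problem can be solved in expected time $O(n^{2-\varepsilon})$, with $\varepsilon>0$ depending on the density.
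- In both problems, the probability that no solution has support size at most $\log n$ is eventually smaller than $e^{-\beta n}$, for every $\beta$.

Time means the number of arithmetic operations and comparisons, with random access to the input. Thus the algorithm reads, on average, a vanishing fraction of the data. It searches for equilibria in which one column has a dominant weight, because the largest entries of that column indicate the support. The third statement pays for an exhaustive search when this fails.

Several ideas are borrowed. The description of equilibria by facets of random polytopes is from [1]. Integration over the hyperplane of a facet goes back to Rényi and Sulanke [19], and related formulas for games appear in [14]. Combining second moments with concentration follows Frieze [7]. Enumerating supports by size is studied in [18], and a fast search followed by an exponential fallback is the scheme of [5].

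We write $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ denotes a uniform average. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $n$ is sufficiently large. The entries have law $\mu$, density $\rho$ and distribution function $F$. Positive constants $c,C$ depend only on $\mu$. Constants $C_1$ may also depend on the parameters $J,K$ introduced later. All of them may change from line to line.

Section 2 contains the background and Section 3 the algorithm. Section 4 analyses the first phase for games. Section 5 develops a weighted count of facets, which Section 6 applies to the first phase for markets. Section 7 proves the probability bound and the running times, and Section 8 is a summary.

## 2 Equilibria, facets and log-concave distributions

**Definition 2.1** Let $S,T\subseteq[n]$ have the same size. The set $S$ is a *facet for $T$* in a matrix $M$ if there are $\mathbf y\in\mathbb R^T$, $\mathbf y>\mathbf 0$, and $v\in\mathbb R$ such that $\sum_{j\in T}M_{ij}y_j$ equals $v$ for $i\in S$ and is smaller than $v$ for $i\notin S$.

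For markets put $r=1$ and $M^1=A^T$. For games put $r=2$, $M^1=A$ and $M^2=B^T$. A *solution of size $k$* is a tuple $\tau=(T_1,\dots,T_r)$ of $k$-sets such that $T_{p+1}$ is a facet for $T_p$ in $M^p$ for every $p$, where $T_{r+1}=T_1$.

For $r=2$, the normalized vectors $\mathbf y$ form a Nash equilibrium. For $r=1$, the normalized $\mathbf y$ is a symmetric equilibrium of the symmetric game with matrix $M^1$. If $A$ is positive, then $\mathbf u=\mathbf y/v$, extended by zeros, solves (1).

With probability one, any $k+1$ rows restricted to any $k$ columns are affinely independent. Also, the equations of Definition 2.1 together with $\sum y_j=1$ are almost surely nonsingular. For such instances, a strategy with support size $k$ has at most $k$ best responses, so Nash's theorems [17] imply that a solution exists. A tuple can be *tested* in time $O(k^3+nk)$.

Facets are unchanged when an increasing affine map is applied to all entries. In the proofs we therefore take $\mu$ to have mean 0 and variance 1. We use freely that products, marginals and affine images of log-concave laws are log-concave.

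**Lemma 2.1** [12] *If $\zeta$ has a log-concave density $g$, mean 0 and variance 1, then $g\le1$, $g\ge c$ on $[-1/9,1/9]$, and $\mathbb P(|\zeta|>t)\le e^{1-t}$. A log-concave density in the plane with identity covariance is at most $C$.*

It follows that $\mathbb Ee^{|\zeta|/4}\le2$. By concavity of $\log g$, the density is $C$-Lipschitz on $[-1/10,1/10]$.

The function $1-F$ is log-concave. The function $\rho\circ F^{-1}$ is concave, because its derivative is $(\log\rho)'\circ F^{-1}$. In particular $\rho(F^{-1}(u))\ge c\min(u,1-u)$. Let $\Phi$ be the standard normal distribution function. The increasing map $\varphi=F^{-1}\circ\Phi$ carries the normal law to $\mu$, and
$$\varphi'(x)\le C(1+|x|). \tag{2}$$

**Lemma 2.2** (Gaussian concentration, see [10]) *Two sets at Euclidean distance $d$ have standard Gaussian measures whose product is at most $e^{-d^2/4}$.*

Let $a$ have law $\mu$, and let $\theta_{\max}\in(0,\infty]$ be the supremum of the $\theta$ with $\mathbb Ee^{\theta a}<\infty$. For $0<\theta<\theta_{\max}$ put
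$$\ell_\theta(x)=\theta x-\log\mathbb Ee^{\theta a},\qquad \mu_\theta=e^{\ell_\theta}\mu .$$
The *tilted law* $\mu_\theta$ is log-concave. Let $I(\theta)$ and $\sigma(\theta)$ be the mean and standard deviation of $\ell_\theta$ under $\mu_\theta$. Since $I'=\sigma^2/\theta>0$, we may use $I$ as the parameter, and
$$\partial\ell_\theta/\partial I=(\ell_\theta-I)/\sigma^2. \tag{3}$$

**Lemma 2.3** *As $\theta\uparrow\theta_{\max}$, we have $\mu_\theta((-\infty,x])\to0$ whenever $F(x)<1$. Moreover, $\mathbb Ee^{\ell_\theta(a)/2}\to0$ and $I\to\infty$. If $I\ge1$, then $1/4\le\sigma\le8(I+2)$.*

**Proof.** The first claim is clear if $\theta_{\max}=\infty$. Otherwise the slope of $\log\rho$ decreases to $-\theta_{\max}$, so $\rho(x)e^{\theta_{\max}x}$ is nondecreasing. Then $\mathbb Ee^{\theta a}\to\infty$, and the claim follows again. The Jensen and Cauchy–Schwarz inequalities give
$$e^{-I/2}\le \mathbb Ee^{\ell_\theta(a)/2}\le\sqrt{1-F(x)}+\sqrt{\mu_\theta((-\infty,x])},$$
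which proves the next two claims.

Under $\mu_\theta$, the mean of $e^{I-\ell_\theta}$ is $e^I>2$, so $\sigma\ge1/4$. The mean of $|\ell_\theta|$ is at most $I+2$, since $|x|\le x+2e^{-x}$. It is at least $\sigma/8$, since $\ell_\theta$ has density at most $1/\sigma$. ■

**Lemma 2.4** *Let $\zeta_1,\dots,\zeta_q$ be independent random vectors, and let $D_l$ be the distance of $\zeta_l$ from the affine hull of its predecessors. Suppose that, whatever the predecessors are, there are $d_l\ge1$ orthonormal vectors $u$ orthogonal to this hull for which $u\cdot\zeta_l$ has density at most $C$. Then, with probability at least $1-4^{-q}$,*
$$\prod_{l=2}^qD_l\ge c^q\prod_{l=2}^q\sqrt{d_l}.$$

**Proof.** Given the predecessors, $D_l^2\ge\sum_u(u\cdot\zeta_l-b_u)^2$ for some constants $b_u$. By convexity, the conditional mean of $(D_l^2/d_l)^{-1/4}$ is at most $\max_u\mathbb E|u\cdot\zeta_l-b_u|^{-1/2}\le C$. Multiply these bounds and apply Markov's inequality. ■

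For $q$ points in $\mathbb R^{q-1}$, the product $\prod D_l$ is the absolute determinant of the matrix with rows $(1,\zeta_l)$.

## 3 The algorithm

Put $k_0=\lceil(\log\log n)^2\rceil$ and $N=\lceil\exp((\log\log n)^3)\rceil$. The algorithm of Figure 1 stops at the first successful test. It does not need to know $\mu$.

```
Input: M = A^T (market) or A, B (game).
Begin
  Phase 1, market:
    For each of the N indices j with the largest M_jj do
      R := the N rows with the largest entries in column j of M.
      Test every k_0-subset of R.
  Phase 1, game:
    For j = 1, ..., n do
      For k = 1, ..., ceil(log 2n) do
        S := the k rows with the largest entries in column j of A.
        P := the set of mixed strategies supported in S
             to which column j is a best response in B.
        If P is not empty then
          x := the lexicographically smallest point of P.
          Test (T_1, T_2) := (best responses to x, support of x).
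  Phase 2:
    For k = 1, ..., n do test every r-tuple of k-sets.
End
```

Figure 1: The two-phase algorithm.

The point $\mathbf x$ is a vertex of $P$. Counting tight constraints gives $|T_1|\ge|T_2|$, so the two sets have equal size, and $T_1$ is a facet for $T_2$ in $B^T$.

The randomized algorithms of [3, 13] find $\mathbf x$, or show that $P$ is empty, in expected time $O(k^2n+e^{O(\sqrt{k\log k})})$. Each value of $j$ in the game phase therefore costs $n(\log n)^{O(1)}$ expected operations. The whole first phase for markets costs $n\exp(O((\log\log n)^5))$ operations.

## 4 The first phase for games

We show that $P$ is nonempty with probability much larger than $1/n$. This gain exceeds the cost of requiring a facet in $A$ as well.

**Lemma 4.1** *For every $D>0$ there is $J'\ge1$ with the following property. If $k=\lceil\log(2n)/J'\rceil$, then a given column of a random $k\times n$ matrix is a best response to some mixture of the rows with probability at least $e^{Dk}/n$.*

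**Proof.** By Lemma 2.3, there are arbitrarily many tilted laws that give mass at least $1/2$ to pairwise disjoint intervals. Hence the maximum $f$ of finitely many suitable functions $\ell_\theta$ satisfies $Z:=\mathbb Ee^{f(a)}\ge e^{D+1}$.

Under the law $e^f\mu/Z$, the function $f$ has finite positive variance. Its mean $J'$ is at least $\log Z$, by Jensen's inequality. Let $a_1,\dots,a_k$ be the given column. A change of measure and the central limit theorem give
$$\mathbb P\Big(kJ'\le\sum_i f(a_i)\le kJ'+\sqrt k\Big)\ge Z^ke^{-kJ'-o(k)}\ge 2e^{Dk}/n.$$

On this event, choose $\theta_i$ with $\ell_{\theta_i}(a_i)=f(a_i)$. The function $\sum_i\ell_{\theta_i}$ is at least $\log 2n$ on the given column. By Markov's inequality, each other column reaches this value with probability at most $1/(2n)$. With conditional probability at least $1/2$, the given column is therefore the best response to the normalized vector $(\theta_i)$. ■

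**Lemma 4.2** *There is $c_0\in(0,1]$ such that, for $1\le q\le\lceil\log2n\rceil$, the following has probability at least $c_0^q$. In a random $n\times q$ matrix, the $q$ rows with the largest first entries form a facet for the set of all columns.*

**Proof.** Assume $q\ge2$, and put $p=q/n$. Let $x_1<x_2$ have upper tail probabilities $p$ and $p/2$. Put $w=x_2-x_1$ and $\lambda=\rho(x_1)/p$.

Concavity of $\rho\circ F^{-1}$ gives $\lambda p/2\le\rho\le2\lambda p$ on $[x_1,x_2]$. Thus $1/4\le\lambda w\le1$, and $\rho\ge p/(8w)$ on this interval. Log-concavity of the tail gives $1-F(x_1-t)\le pe^{t/w}$ for $t\ge0$.

Write the rows as $(a_i,b_i)$ with $b_i\in\mathbb R^{q-1}$, and fix a $q$-set $S$. Replace the variables $(a_i)_{i\in S}$ by $(v,\mathbf y)$, where $a_i=v-\mathbf y\cdot b_i$. The Jacobian $V$ is the absolute determinant with rows $(1,b_i)$. Restrict $v$ to the middle third of $[x_1,x_2]$, and $\mathbf y$ to $(0,w/(6\sqrt q)]^{q-1}$. Then $\mathbf y\cdot b_i$ has mean 0 and standard deviation at most $w/6$.

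With probability at least $(3/4)^q$, all $i\in S$ satisfy $|\mathbf y\cdot b_i|\le w/3$, and hence $a_i\in[x_1,x_2]$. By Lemma 2.4, this holds together with $V\ge c^q\sqrt{(q-1)!}$ with probability at least $2^{-q}$.

A row outside $S$ violates $a_i+|\mathbf y\cdot b_i|<x_1$ with probability at most $p\,\mathbb Ee^{|\mathbf y\cdot b_i|/w}\le2p$. If no such row does, then $S$ contains the largest first entries and is a facet with weights $(1,\mathbf y)$. These events are disjoint for different $S$, so the required probability is at least
$$\binom nq(1-2p)^n\,\frac w3\Big(\frac w{6\sqrt q}\Big)^{q-1}\Big(\frac c2\Big)^q\sqrt{(q-1)!}\,\Big(\frac p{8w}\Big)^q.$$
Since $\binom nq\ge p^{-q}$ and $(q-1)!\ge(q/e)^{q-1}$, this is at least $c_0^q$. ■

**Proposition 4.1** *For some $\varepsilon>0$, the first phase for games takes expected time $O(n^{2-\varepsilon})$ and fails with probability at most $\exp(-n^\varepsilon)$.*

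**Proof.** Take $J'$ and $k$ from Lemma 4.1 with $D=3+\log(2/c_0)$, and put $\varepsilon=1/(2J')$. We follow $\lfloor n/(4k^2)\rfloor$ of the algorithm's trials $(j,k)$, exposing the input gradually.

Each time, let $j$ be the first unexposed column of $A$. Expose that column, the rows $S$ of $B$, and the columns $T_1\ni j$ of $A$ if $P\ne\emptyset$. A trial exposes at most $k$ columns and $k$ rows. In particular, the $t$-th trial has $j\le tk$.

Condition on the earlier trials. With probability at least $1/2$, the uniformly random set $S$ avoids the previously exposed rows. Then $P\ne\emptyset$ with probability at least $e^{Dk}/n$. By symmetry among the columns of $B$ other than $j$, the set $T_1$ avoids the previously exposed columns of $A$ with conditional probability at least $1/2$.

Now also fix $S$ and these rows of $B$, and put $q=|T_2|$. The event of Lemma 4.2 for the columns $T_1$, with $j$ first, is invariant under row permutations. It is therefore independent of the ordering of the entries in column $j$. The set $T_2$ consists of the top $q$ rows of $S$ with probability $1/\binom kq\ge2^{-k}$.

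Thus the trial succeeds with conditional probability at least
$$\frac14\cdot\frac{e^{Dk}}n\Big(\frac{c_0}2\Big)^k\ge\frac{e^k}n\ge n^{-1+2\varepsilon}.$$
The failure bound follows. The expected number of processed columns is at most $kn^{1-2\varepsilon}+n\exp(-n^\varepsilon)$, which gives the time bound. ■

## 5 Planted facets

### 5.1 The construction

Fix a constant $J\ge1000$, two $k$-sets $S,T$, and an *anchor* $j_0\in T$. Put $T^\circ=T\setminus\{j_0\}$. We work with one random matrix $M$ in either of two settings.

- **(A)** $k=k_0$. The columns of $T^\circ$ are called *light*.
- **(B)** $k=\lfloor(\log n)/J\rfloor$. All columns of $T$ are called light. Here we also allow the variant in which $S=T$ and the entries $M_{ii}$, $i\in T$, are *frozen* at given values in a fixed interval $[-K,K]$.

Entries that are not frozen are *free*.

Choose $\eta\in(0,1]$ so that $\sigma$ varies by a factor of at most 2 for $|I-J|\le\eta$. Let $\Omega$ be the set of all $\omega=((I_j)_{j\in T^\circ},z)$ with
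$$|I_j-J|\le\eta,\qquad\Big|\sum_{j\in T^\circ}(I_j-J)\Big|\le1,\qquad0\le z\le1.$$
A sum of centered uniform variables is symmetric and unimodal, so the volume satisfies $|\Omega|\ge(2\eta)^{k-1}/k$.

Put $I_{j_0}=\log n-(k-1)J$, and let $\theta_j,\ell_j,\sigma_j$ correspond to $I_j$. Write $\boldsymbol\sigma=(\sigma_j)_{j\in T}$. Let $\sigma_*$ be the value of $\|\boldsymbol\sigma\|$ when $I_j=J$ for all $j\in T^\circ$. Define
$$L=\log\frac n{k\sigma_*},\qquad X_i=\sum_{j\in T}\ell_j(M_{ij}),\qquad \xi_{ij}=\frac{\ell_j(M_{ij})-I_j}{\sigma_j}.$$
By Lemma 2.3, uniformly in $\omega$,
$$\tfrac12\sigma_*\le\|\boldsymbol\sigma\|\le2\sigma_*,\qquad \tfrac14\sqrt k\le\sigma_*\le C_1\log n,\qquad L+z-\sum_{j\in T}I_j=o(\sigma_*). \tag{4}$$

Under the tilted laws, the free coordinates of $\xi_i=(\xi_{ij})_{j\in T}$ are independent, with mean 0 and variance 1. For a row without a frozen entry, the original density of $X_i$ at $x$ is $e^{-x}$ times its tilted density. It is thus at most $2e^{-x}/\sigma_*$.

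For $i\notin S$ put $\pi=\mathbb P(X_i\ge L+z)$. For $i\in S$ let $p_i$ be the density of $X_i$ at $L+z$. Lemma 2.1 and (4) give
$$\pi\le2k/n,\qquad p_i\ge ck/n. \tag{5}$$
A frozen entry contributes at most $C_1$ to $|X_i|$. In that case the same argument for the free entries gives $p_i\ge k/(C_1n)$.

The *planted law* is defined as follows. Choose $\omega\in\Omega$ uniformly. Condition the rows of $S$ on $X_i=L+z$, and the other rows on $X_i<L+z$. Given $\omega$, the rows are independent, and $S$ is a facet for $T$.

Let $\xi_i^\circ$ be the restriction of $\xi_i$ to $T^\circ$. Let $V$ be the absolute determinant with rows $(1,\xi_i^\circ)$, $i\in S$. Whether $V>0$ does not depend on $\omega$. If $V>0$, at most one $\omega$ satisfies all the equations $X_i=L+z$, $i\in S$, because $\theta_{j_0}$ is fixed. If such an $\omega\in\Omega$ exists and all other rows have $X_i<L+z$, put
$$\Lambda=\frac{\prod_{j\in T^\circ}\sigma_j}{|\Omega|\,V\,(1-\pi)^{n-k}\prod_{i\in S}p_i}.$$
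Otherwise put $\Lambda=0$.

We check that $\Lambda$ is the density of the planted law on $\{V>0\}$. In each row $i\in S$, designate one free entry in a column $j(i)\in T$ as *private*. Let $x_i(\omega)$ be the value of this entry that makes $X_i=L+z$. Put
$$\lambda_i=\frac{\rho(x_i(\omega))}{\theta_{j(i)}p_i}\quad(i\in S),\qquad \lambda_i=\frac{\mathbf 1\{X_i<L+z\}}{1-\pi}\quad(i\notin S).$$
Fix all other entries. By (3), the map $\omega\mapsto(x_i(\omega))_{i\in S}$ has absolute Jacobian $V/(\prod_{T^\circ}\sigma_j\prod_S\theta_{j(i)})$. It is injective where $V>0$. Changing variables gives, for every measurable $f\ge0$,
$$\mathbb E[\Lambda f]=\operatorname{avg}_\omega\mathbb E\Big[f\,\mathbf 1\{V>0\}\prod_i\lambda_i\Big], \tag{6}$$
where the private entries on the right equal $x_i(\omega)$.

For $U\subseteq S$ and $W\subseteq T$, put
$$d(U,W)=\min\big(|U|+|T\setminus W|,\ |S\setminus U|+|W|\big).$$

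**Definition 5.1** The *weight* $h=h(S,T)$ equals $\Lambda$ if the following conditions hold, and is zero otherwise.

- **(G1)** $\big|\sum_{i\in U,j\in W}(\ell_j(M_{ij})-I_j)\big|\le k\,d(U,W)$ for every $U\subseteq S$ and every set $W$ of light columns.
- **(G2)** Each $\xi_i^\circ$, $i\in S$, has distance at least $k^{-9}$ from the affine hull of the others.
- **(G3)** $V\ge k^{k/3}$.
- **(G4)** $X_i\le L+z-k^{-3}$ for all $i\notin S$.

### 5.2 Auxiliary lemmas

For $i\in S$, let $E_i\subseteq\mathbb R^T$ be spanned by $\boldsymbol\sigma$ and, if row $i$ has a frozen entry, by the unit vector $\mathbf e_i$.

**Lemma 5.1** *Under the planted law, given $\omega$, the following hold for $i\in S$.*

*(a) For $u\notin E_i$, the variable $u\cdot\xi_i$ has density at most $C/\operatorname{dist}(u,E_i)$.*

*(b) Any set of at most $\lceil k/2\rceil$ free light coordinates has joint density at most $C_1$ times its tilted product density.*

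*(c) For a free light coordinate, $\mathbb E\xi_{ij}=o(1)$ uniformly.*

**Proof.** The factor $e^{X_i}$ is constant on the conditioning hyperplane, so we may condition the tilted law instead. By (4), this fixes one orthonormal component of the free coordinates at a value $o(1)$. There, its density is at least $c$. The conditional density of a perpendicular unit component is a planar marginal divided by this number. Lemma 2.1 gives (a).

For (b), the contribution of the remaining free coordinates to $X_i$ has standard deviation at least $\sigma_*/C_1$. The ratio of the two densities is therefore at most $(C_1/\sigma_*)/(c/\sigma_*)$.

For a single coordinate, this ratio is proportional to $g(x-\gamma\xi_{ij})$. Here $g$ is a density as in Lemma 2.1, $x=o(1)$, and $\gamma\le C_1/\sqrt k$. Since $g$ is bounded, and is Lipschitz and bounded below near zero, we have $g(x-\gamma\xi_{ij})=g(x)(1+O(\gamma|\xi_{ij}|))$. This gives (c). ■

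**Lemma 5.2** *We have $1-C_1k^{-2}\le\mathbb Eh\le1$ and $h\le(n/k)^kk^{-k/4}$.*

**Proof.** The pointwise bound follows from (5) and (G3), because $C_1^k\le k^{k/12}$ for large $n$. By (6), $\mathbb Eh$ is the planted probability of (G1)–(G4). We estimate their failure probabilities for fixed $\omega$.

*(G1).* Consider a nonempty block and write $d=d(U,W)$. Then $d\ge\min(|U|,|W|)$, so $|U||W|\le kd$. Frozen entries contribute at most $C_1d$. By Lemma 5.1(c), the free entries have total mean $o(kd)$.

Split $W$ into two halves. Lemmas 5.1(b) and 2.1 show that the free part $Y_i$ of each row sum satisfies $\mathbb E\exp(|Y_i|/(C_1\sqrt{|W|}))\le2$. Bernstein's inequality for independent subexponential variables [20] bounds the failure probability by
$$2\exp\Big(-\frac1{C_1}\min\Big(\frac{k^2d^2}{|U||W|},\frac{kd}{\sqrt{|W|}}\Big)\Big)\le2e^{-d\sqrt k/C_1}.$$
At most $2(2k)^d$ blocks have a given $d$, so the sum over all blocks is at most $k^{-2}$.

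*(G2).* Fix $i\in S$ and condition on the other rows. Let $u\in\mathbb R^{T^\circ}$ be a unit normal to the affine hull of the other points, and put $\kappa=\operatorname{dist}(u,E_i)$. Since $u$ has no anchor component,
$$\operatorname{dist}(u,\mathbb R\boldsymbol\sigma)\ge\sigma_{j_0}/\|\boldsymbol\sigma\|\ge1/(C_1\sqrt k). \tag{7}$$
Without frozen entries, this bounds $\kappa$.

With frozen entries, write $u=\alpha\mathbf e_i+\alpha'\boldsymbol\sigma+u'$, where $\|u'\|=\kappa$. Let $\delta=\xi_l-\xi_{l'}$ for two other rows of $S$. By Lemma 5.1(a) and (b), we have $|\delta_i|\ge k^{-3}$ and $\|\delta\|\le k^2$, except with probability $C_1k^{-3}$. As $\delta$ is orthogonal to both $u$ and $\boldsymbol\sigma$, it follows that $|\alpha|\le k^5\kappa$. The left side of (7) is at most $|\alpha|+\kappa$, so $\kappa\ge k^{-6}$.

In either case, Lemma 5.1(a) shows that row $i$ violates (G2) with probability at most $C_1k^{-3}$.

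*(G3).* Apply Lemma 2.4 to the first $k-2$ points $\xi_i^\circ$, using directions that are also orthogonal to $E_i$. We may take $d_l=k-l-1$. Under (G2), the last two distances are at least $k^{-9}$. Hence $V\ge c^k\sqrt{(k-3)!}\,k^{-18}\ge k^{k/3}$, except with additional probability $4^{2-k}$.

*(G4).* The density of $X_i$ on $[L-1,L+1]$ is at most $Ck/n$. The failure probability is therefore at most $Ck^{-2}$. ■

Consider a second pair $(S',T')$, and mark its objects with primes. Put $s=|S\cap S'|$ and $t=|T\cap T'|$. Assume that $t\le k-1$, and that $t\le k-2$ if entries are frozen. The private entries can then be chosen in $T\setminus T'$ and $T'\setminus T$, respectively. Neither substitution affects the other, so
$$\mathbb E[\Lambda\Lambda'f]\le\operatorname{avg}_{\omega,\omega'}\mathbb E\Big[f\prod_i\lambda_i\lambda_i'\Big]. \tag{8}$$
If $f$ is a product over rows for fixed $\omega,\omega'$, the expectation on the right is a product of *row factors*.

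**Lemma 5.3** *Under these assumptions, if the columns of $T'\setminus T$ are light for $T'$, then*
$$\mathbb E[hh']\le e^{3k}(C_1n/k)^s\exp\big(-(J-1)s(k-t)+k\min(s+t,2k-s-t)\big).$$
*Without frozen entries, $C_1$ can be replaced by $C$.*

**Proof.** For $i\in S\cap S'$ put $Y_i=\sum_{j\in T'\setminus T}\ell'_j(M_{ij})$. If $h'>0$, then (G1) gives
$$\sum_iY_i\ge y:=(J-1)s(k-t)-k\min(s+t,2k-s-t).$$
Use (8) with $f=e^{-y}\prod_ie^{Y_i}$. Each row outside $S\cap S'$ has factor at most $(1-2k/n)^{-1}$, and these factors multiply to at most $e^{3k}$.

In a common row, integrate the columns $T'\setminus T$ first. The factor $e^{Y_i}$ tilts their law. The result is a value of the tilted density of $Y_i$, divided by $p_i'$. This is at most $4/p_i'$, and the remaining integral of $\lambda_i$ is 1. The lower bounds for $p_i'$ finish the proof. ■

## 6 The first phase for markets

We use setting (A), with $J$ sufficiently large in terms of $\mu$. Define $x_*$ by $\ell_{j_0}(x_*)=L-(J+2)k$. This number depends on neither the choice of anchor nor $\omega$. By Markov's inequality and (4),
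$$1-F(x_*)\le k\sigma_*e^{(J+2)k}/n\le N/(10n). \tag{9}$$
Call a solution $T$ of size $k$ *anchored at $j$* if $j\in T$ and $M_{ij}\ge x_*$ for all $i\in T$.

**Lemma 6.1** *For each $j_0$, a solution anchored at $j_0$ exists with probability at least $e^k/n$.*

**Proof.** Let $Z$ be the average of $h(T,T)$ over all $k$-sets $T\ni j_0$, with anchor $j_0$. If $h(T,T)>0$, then (G1) with $U=\{i\}$ and $W=T^\circ$ shows that $T$ is anchored at $j_0$. Lemma 5.2 gives $\mathbb EZ\ge1/2$.

There are at least $(n/k)^{k-1}$ such sets. The fraction of pairs with intersection size $t$ is at most $2^k(2k/n)^{t-1}$. Also, $t(k-t)\ge\frac k2\min(t,k-t)$. Use Lemma 5.2 for equal sets and Lemma 5.3 with $s=t$ for distinct sets. This gives
$$\mathbb EZ^2\le nk^{-k/4}+ne^{Ck-Jk/4}\le ne^{-k}/4.$$
Finally, $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ■

**Proposition 6.1** *The first phase for markets fails with probability at most $\exp(-\log^3n)$.*

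**Proof.** By (9), except with probability $(n+1)e^{-N}$, neither the diagonal nor any column contains more than $N$ entries that are at least $x_*$. Outside this exceptional event, every anchored solution is among the candidates of the first phase.

Expose columns in trials. Take an unexposed column $j$ and expose it. If $M_{jj}\ge x_*$, also expose all columns $i$ with $M_{ij}\ge x_*$. This decides whether a solution is anchored at $j$.

Suppose at most $n/(2k)$ columns were exposed before the trial. By symmetry and Lemma 6.1, a solution anchored at $j$ that avoids this fixed set of columns exists with probability at least $e^k/(2n)$. This event depends only on unexposed columns, so the bound also holds conditionally on the past.

Outside the exceptional event, $\lfloor n/(4k)\rfloor$ trials expose at most $n/(4k)+N^2\le n/(2k)$ columns. The failure probability is therefore at most $(n+1)e^{-N}+\exp(-e^k/(9k))$. The claim follows from the definitions of $N$ and $k_0$. ■

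## 7 Solutions with logarithmic support

We show that a typical instance has many solutions, spread so evenly that a moderate perturbation cannot destroy them all. Concentration then makes the absence of solutions very unlikely.

We use setting (B), with the smallest element of each $T$ as its anchor. If $r=1$, we condition on the whole diagonal, which is frozen. If $r=2$, nothing is frozen. Represent the free entries as $\varphi(G)$, where $G$ is a standard Gaussian array. Fix $Q\ge1$, and take $J$ sufficiently large in terms of $Q$ and $\mu$.

Fix sets $W_1,\dots,W_r\subseteq[n]$ of size $w=\lceil n/2\rceil$. If $r=1$, assume $|M_{ii}|\le K$ for $i\in W_1$. Column $j$ of $M^p$ is *available* if $j\in W_p$. Tuples $\tau$ range over the $k$-sets $T_p\subseteq W_p$, and we put
$$H_\tau=\prod_{p=1}^rh(T_{p+1},T_p),$$
where the $p$-th factor refers to $M^p$. If $H_\tau>0$, then $\tau$ is a solution.

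### 7.1 Auxiliary lemmas

Given $S,T,\omega$, let $g$ be the Gaussian vector of a row $i\notin S$ in the columns $T$. The row is *dangerous* if $\|g\|_\infty\le3\sqrt{\log n}$ and there is $\delta\in\mathbb R^T$ with
$$\|\delta\|^2\le Qk,\qquad\|\delta\|_\infty\le k^{2/5},\qquad\sum_{j\in T}\ell_j(\varphi(g_j+\delta_j))\ge L-1.$$
A free entry in a column of $T$ is *sensitive* if its row is dangerous or belongs to $S$. The sensitive entries of $\tau$ are those of its $r$ facets.

**Lemma 7.1** *For fixed $\omega$, $i\notin S$ and $j\in T$,*
$$\mathbb P(\text{row } i\text{ is dangerous}\mid M_{ij})\le e^{-k}\,e^{-(L-\ell_j(M_{ij}))/2}.$$

**Proof.** By (2), the permitted change of $g_j$ changes $\ell_j\circ\varphi$ by $o(k)$. The other coordinates of a dangerous row therefore lie within distance $\sqrt{Qk}$ of
$$\mathcal U=\Big\{g':\sum_{l\ne j}\ell_l(\varphi(g_l'))\ge x\Big\},\qquad x=L-\ell_j(M_{ij})-k.$$
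By Lemma 2.3, $\mathbb Ee^{\ell_l(a)/2}\le e^{-b}$, where $b\to\infty$ as $J\to\infty$. Two applications of Markov's inequality give
$$\mathbb P(\mathcal U)\le\min\big(e^{-x},e^{-x/2-b(k-1)}\big)\le e^{-\frac23(x+b(k-1))}.$$

Suppose $\mathcal U\ne\emptyset$, and let $R$ be its distance from the origin. The set $\mathcal U$ is closed under increasing coordinates, so it contains a unit cube with a corner of norm $R$. Hence $\mathbb P(\mathcal U)\ge e^{-0.55R^2-Ck}$.

A point $g'$ within $\sqrt{Qk}$ of $\mathcal U$ satisfies $R^2\le1.05\|g'\|^2+21Qk$. Since $0.45\cdot1.05<1/2$, Markov's inequality bounds the Gaussian measure of these points by
$$e^{-0.45R^2+CQk}\le e^{CQk}\,\mathbb P(\mathcal U)^{3/4}\le e^{CQk-(x+b(k-1))/2}.$$
It remains to take $b$ large in terms of $Q$. ■

For two tuples, write $t_p=|T_p\cap T_p'|$ and $|t|=\sum_pt_p$. Write $\tau\sim\tau'$ if they have a common sensitive entry.

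**Lemma 7.2**

*(a) If $|t|=0$, then $\mathbb E[H_\tau H_{\tau'}]\le1$.*

*(b) If $|t|=1$, then $\mathbb E[H_\tau H_{\tau'}]\le1+k^{-2}$ and $\mathbb E[H_\tau H_{\tau'}\mathbf 1\{\tau\sim\tau'\}]\le e^{-4\sqrt k}$.*

*(c) $\operatorname{avg}_{\tau,\tau'}\mathbb E[H_\tau H_{\tau'}]\,\mathbf 1\{|t|\ge2\}\le n^{-3/2}$.*

**Proof.** Weights that use disjoint columns are independent, which proves (a).

(b) We need only consider the matrix that contains the common column $j$. Use (8). By Lemma 7.1 and the Cauchy–Schwarz inequality, a row outside $S\cup S'$ is dangerous for both facets with probability at most
$$e^{-2k-L}\,\mathbb Ee^{(\ell_j(a)+\ell_j'(a))/2}\le e^{-2k-L}\le e^{-k}/n.$$
A row above both hyperplanes is dangerous for both, unless one of its Gaussian entries exceeds $3\sqrt{\log n}$ in absolute value. The latter has probability at most $n^{-4}$. The factor of an outside row is therefore at most $1+4e^{-k}/n$.

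Each row in exactly one of $S,S'$ has factor at most $(1-2k/n)^{-1}$. A row in both occurs only when $r=1$. It is row $j$, its only common entry is frozen, and its factor is 1. Multiplying these bounds gives the first claim.

For the second claim, sum over the row containing the common sensitive entry. Rows outside $S\cup S'$ contribute at most $Ce^{-k}$ in total. Let $i\in S\setminus S'$. The variable $\ell_j'(M_{ij})$ is an affine function of $\xi_{ij}$ with coefficients bounded by $C_1$. By Lemmas 5.1(b) and 2.1, it exceeds $L/2$ with planted probability at most $C_1e^{-k/C_1}$. If it does not, Lemma 7.1 bounds the probability of being dangerous for the second facet by $e^{-L/4}$. Rows of $S'\setminus S$ are symmetric. The sum is at most $e^{-4\sqrt k}$.

(c) Let $R_t$ be the contribution of a fixed vector $(t_p)$, and put $m=\min(|t|,rk-|t|)$. The fraction of pairs with this overlap is at most $2^{rk}(2k/n)^{|t|}$.

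First suppose Lemma 5.3 applies to every matrix. For both $r=1$ and $r=2$,
$$\sum_pt_{p+1}(k-t_p)\ge km\Big(1-\frac m{rk}\Big).$$
Recall that $J\ge1000$, $m\le rk/2$, and $kJ=(1-o(1))\log n$. For $m\ge2$ we obtain
$$R_t\le e^{Ck}C_1^{|t|}\exp\Big(-km\Big[(J-1)\Big(1-\frac m{rk}\Big)-2\Big]\Big)\le e^{Ck}C_1^{|t|}\,n^{-0.49\max(m,4)}. \tag{10}$$
Take $J$ so large that $e^{Ck}\le n^{0.1}$. If $|t|=m$, then (10) is at most $n^{-1.8}$. If $m\ge m_0$, for a sufficiently large constant $m_0=m_0(J,K)\ge4$, it is at most $n^{-2}$.

Next suppose $m\ge m_0$ and Lemma 5.3 does not apply to some matrix. Then $r=2$ and, by symmetry, $t_1=k$ and $t_2=k-m$. In $M^1$, both weights concern facets of the same polytope, the convex hull of the rows restricted to $T_1$. This polytope is almost surely simplicial.

Its facets through a given face with $k-m$ vertices correspond to the facets of an $m$-dimensional polytope with at most $n$ vertices. By the upper bound theorem [15], there are at most $2n^{m/2}$ of them. Hence, given a facet $T_2$, at most $2^{k+1}n^{m/2}$ sets $T_2'$ with this overlap have positive weight in $M^1$. Use Lemma 5.2 for $M^1$ and Lemma 5.3 for the independent matrix $M^2$. Since $\binom wk\ge(n/2k)^k$,
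$$R_t\le e^{Ck}n^{m/2}e^{-(J-2)km}\le n^{-2},$$
after increasing $m_0$ if necessary.

The remaining case is $|t|=rk-m$ with $m<m_0$. For each $\tau$ there are at most $(kn)^{m_0}$ such tuples $\tau'$. Lemma 5.2 gives
$$R_t\le(kn)^{m_0}(2k^{-1/4})^{rk}\le n^{-2},$$
because $k$ is proportional to $\log n$. There are at most $(k+1)^2$ overlap vectors, so (c) follows. ■

**Lemma 7.3** *Suppose $H_\tau>0$ at $G$, and all entries of $G$ have absolute value at most $3\sqrt{\log n}$. Let $\Delta$ be a perturbation of the free entries such that*

1. *its squared norm on the sensitive entries of $\tau$ is at most $e^{-\sqrt k}$,*
2. *its squared norm on the columns of $\tau$ is at most $Qk$,*
3. *its norm on each column of $\tau$ is at most $k^{2/5}$.*

*Then $\tau$ is a solution at $G+\Delta$.*

**Proof.** Consider one facet $(S,T)$ and keep its $\omega$ fixed. Let $\tilde\xi_i$ be the perturbed rows. Call a quantity *negligible* if its absolute value is at most $k^{O(1)}e^{-\sqrt k/2}$. By (2), all $\xi_{ij}$ and $\tilde\xi_{ij}$ are bounded by $k^2$, and sensitive entries change negligibly.

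Write $X_i-L-z=f(\xi_i)$, where $f$ is affine with gradient $\boldsymbol\sigma$. Let $b_l$, $l\in S$, be the barycentric coordinate functions of the simplex with vertices $\xi_l^\circ$. By (G2), their gradients have norm at most $k^9$.

The matrix $(b_l(\tilde\xi_i^\circ))_{i,l\in S}$ differs negligibly from the identity, and $f(\tilde\xi_i)$ is negligible for $i\in S$. Thus there are negligible numbers $\gamma_l$ such that $\tilde f=f-\sum_l\gamma_lb_l$ vanishes at all perturbed rows of $S$. Its gradient is positive, and it differs negligibly from $f$ at every perturbed row.

At a dangerous row, $f(\tilde\xi_i)\le-k^{-3}/2$ by (G4). At any other row outside $S$, conditions 2 and 3 give $f(\tilde\xi_i)<-1$. So $\tilde f$ is negative at all rows outside $S$, and $S$ remains a facet for $T$. ■

**Lemma 7.4** *With probability at least $1/2$, the array $G$ has the following property. If $\|\Delta\|^2\le Qn/20$, and at most $n/(20k)$ available columns of $\Delta$ have norm greater than $k^{2/5}$, then $G+\Delta$ has a solution of size $k$.*

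**Proof.** Give each tuple the *mass* $H_\tau/\binom wk^r$. By Lemmas 5.2 and 7.2, the total mass tends to 1 in probability.

For an available column $j$, let $Z_j$ be the mass of the tuples that use it. The sums below run over all $rw$ available columns. The average of $|t|$ over all pairs is $rk^2/w$. The same two lemmas therefore give
$$\sum_j\mathbb EZ_j\ge rk(1-C_1k^{-2}),\qquad \sum_j\mathbb EZ_j^2\le(1+k^{-2})\frac{rk^2}w+rkn^{-3/2}.$$
Consequently $\sum_j\mathbb E(Z_j-k/w)^2\le C_1/w$. If $Z_j>2k/w$, then $Z_j\le2(w/k)(Z_j-k/w)^2$. Discard all tuples that use such a column. Their expected mass is at most $C_1/k$.

Let $Y_\tau$ be the original mass of the tuples $\tau'\sim\tau$, including $\tau$ itself. By Lemma 7.2,
$$\mathbb E\operatorname{avg}_\tau H_\tau Y_\tau\le\frac{rk^2}we^{-4\sqrt k}+n^{-3/2}\le\frac{e^{-3\sqrt k}}n.$$
Discard also the tuples with $Y_\tau>e^{-2\sqrt k}/n$. Their expected mass is $o(1)$.

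With probability $1-o(1)$, the remaining mass is at least $1/2$ and all entries of $G$ are bounded by $3\sqrt{\log n}$. Each column is then used by remaining mass at most $4k/n$. Each entry is sensitive for remaining mass at most $e^{-2\sqrt k}/n$.

Take any $\Delta$ as in the statement. The remaining tuples that violate one of the three conditions of Lemma 7.3 have total mass at most
$$\frac{e^{-\sqrt k}}n\|\Delta\|^2+\frac{4k}n\cdot\frac{\|\Delta\|^2}{Qk}+\frac{4k}n\cdot\frac n{20k}\le\frac25+o(1).$$
Some tuple of positive mass therefore survives. ■

### 7.2 The probability bound and the running time

**Theorem 1** *Let the entries be independent with a fixed log-concave density, and let $r\in\{1,2\}$. For every $\beta>0$ there is $J\ge1$ such that, for all large $n$, the probability that there is no solution of size $\lfloor(\log n)/J\rfloor$ is at most $e^{-\beta n}$.*

**Proof.** Since $\beta$ is arbitrary, it suffices to prove the bound $2e^{-\beta n}$ for $\beta\ge1$. Put $Q=120\beta$ and choose $J$ accordingly.

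If $r=1$, choose $K$ with $2^n\mathbb P(|a|>K)^{n/4}\le e^{-\beta n}$. Except with probability $e^{-\beta n}$, at least $3n/4$ diagonal entries lie in $[-K,K]$. Condition on any such diagonal.

Suppose that the arrays without a solution of size $k$ have measure greater than $e^{-\beta n}$. Take a compact subset $\mathcal F$ of them with measure at least $e^{-\beta n}$. By Lemma 2.2, with probability at least $1/2$ there is $G'\in\mathcal F$ such that $\|G'-G\|^2\le5\beta n$.

At most $20\beta nk^{-4/5}$ columns of $G'-G$ have norm greater than $k^{2/5}/2$. There are at most $\exp(nk^{-3/4})$ possible sets of such columns. Hence, for one fixed set $\mathcal H$ of $o(n)$ columns, the following event $\mathcal E$ has probability at least $\frac12\exp(-nk^{-3/4})$:

> There is $G'\in\mathcal F$ such that $\|G'-G\|^2\le5\beta n$ and every column of $G'-G$ outside $\mathcal H$ has norm at most $k^{2/5}/2$.

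Choose the available columns outside $\mathcal H$, with diagonal entries in $[-K,K]$ if $r=1$. By Lemma 2.2, there are $G\in\mathcal E$ and an array $G_0$ with the property of Lemma 7.4 such that $\|G-G_0\|^2\le5nk^{-3/4}$. At most $20nk^{-3/4-4/5}=o(n/k)$ columns of $G-G_0$ have norm greater than $k^{2/5}/2$.

Take $G'$ as in the definition of $\mathcal E$, and put $\Delta=G'-G_0$. Then $\|\Delta\|^2\le6\beta n=Qn/20$, and only $o(n/k)$ available columns of $\Delta$ have norm greater than $k^{2/5}$. So $G'$ has a solution of size $k$, contradicting $G'\in\mathcal F$. ■

**Theorem 2** *Let the entries be independent with a fixed log-concave density, and count unit-cost arithmetic operations and comparisons. The algorithm of Figure 1 finds an exact solution with probability one. Its expected running time is*

1. *$n\exp(O((\log\log n)^5))=n^{1+o(1)}$ for the market problem (1), if the density is supported on the positive numbers;*
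2. *$O(n^{2-\varepsilon})$ for the $n\times n$ game problem, where $\varepsilon>0$ depends on the density.*

*Without the positivity assumption, the first bound holds for finding a symmetric equilibrium of the game $(A^T,A)$.*

**Proof.** The first phases obey these bounds by Section 3 and Proposition 4.1. By Propositions 4.1 and 6.1, the second phase is reached with probability at most $\exp(-\log^3n)$.

If there is a solution of size at most $\log n$, the second phase costs at most $n^{2\log n+4}$ operations. In every case it costs $O(4^nn^3)$. Theorem 1 with $\beta=2$ bounds its contribution to the expected time by
$$e^{-\log^3n}\,n^{2\log n+4}+e^{-2n}\,O(4^nn^3)=o(1).\qquad■$$

## 8 Summary

Leontief markets and bimatrix games with independent entries from a fixed log-concave density can be solved exactly in expected time below the size of the input. Solutions with a dominant column are frequent enough to be found by a local search. Solutions of logarithmic size survive large perturbations of the data, which makes the expected cost of the exhaustive fallback negligible.

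The results are asymptotic, and the constants are too large to support a claim about practical performance. The exponent 1 for markets is optimal, but we have not determined the best exponent for games. Heavy-tailed and correlated data are not covered. Nor do the results bound the expected length of the Lemke–Howson path, which is exponential in the worst case [16].
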